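\documentclass[11pt,reqno,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{Proof:}{\quad \hfill $\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nsim}{N_{\rm sim}}
\newcommand{\Nsp}{N_{\rm sp}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Zero-Sum Markov Games with a Linear Value Function: Sample Complexity under Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning a two-player zero-sum Markov game with function approximation usually require closure under Bellman operators. We assume only that the minimax action-value function is linear in $d$ known features. We show that the sample complexity at horizon $H$ and accuracy $\eps$ is then $\binom{d+H}{d}^{\Theta(1)}\eps^{-2}$, up to logarithmic factors in $1/\eps$, both with a simulator and in self-play. We also prove an exponential lower bound for turn-based games with two actions and deterministic transitions, a setting in which a single player is known to need only polynomially many samples.

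\vspace*{0.2cm}

\noindent{\bf Keywords}: zero-sum Markov games, reinforcement learning, linear function approximation, realizability, sample complexity
\end{abstract}

\section{Introduction}

Planning in a Markov decision process (MDP) with a linear optimal value function is exponentially hard in general \cite{WAS}, yet tractable in important cases where the number of actions is fixed \cite{TensorPlan,WSG}. In this note we determine the cost of the same task when a second player is present.

A zero-sum Markov game \cite{Shapley} of horizon $H$ has disjoint sets of states $S_1=\{s_1\},S_2,\ldots,S_{H+1}$. At a state $s\in S_h$, $h\le H$, the players Max and Min simultaneously choose actions $a$ and $b$. The {\it move} $z=(s,a,b)$ produces a reward $r\in[-1,1]$ for Max and a state $s'\in S_{h+1}$ according to an unknown law. The sets of states and actions are finite but arbitrarily large. The game is {\it turn-based} if at each state only one player has a choice, and it is an MDP if Min never has one. The minimax value functions are defined by $V^*=0$ on $S_{H+1}$ and
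\begin{equation}\label{bellman}
Q^*(z)=\E[r+V^*(s')\mid z],\qquad V^*(s)=\val Q^*(s,\cdot,\cdot),
\end{equation}
where $\val$ is the value of a matrix game in mixed strategies. Our only structural assumption is {\it realizability}: for given features $\phi(z)\in\R^d$ and unknown vectors $\theta_h\in\R^d$,
\begin{equation}\label{linear}
Q^*(z)=\ip{\phi(z)}{\theta_h}\ \mbox{ for all moves $z$ at stage $h$},\qquad \|\phi(z)\|\le1,\quad\|\theta_h\|\le1.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm.

We call an algorithm {\it $\eps$-accurate} if in every such game it returns a random action $a$ with
$$
\min_b\E\, Q^*(s_1,a,b)\ge V^*(s_1)-\eps.
$$
This is the two-player form of the local planning problem of \cite{WAS}. Running an $(\eps/H)$-accurate algorithm afresh from every state encountered secures $V^*(s_1)-\eps$ against all opponents. Conversely, a planner that secures this amount is $\eps$-accurate. A {\it sample} is one observed pair $(r,s')$. An algorithm with a {\it simulator} knows all the features and may sample any move. An algorithm in {\it self-play} controls both players, but can only run episodes from $s_1$ and sees only the features at the states it visits. Let $\Nsim(d,H,\eps)\le\Nsp(d,H,\eps)$ be the least sample budgets of an $\eps$-accurate algorithm in the two models.

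Linear evaluation functions for games go back to Samuel \cite{Samuel}, and were developed for Markov games in \cite{LP}. Polynomial sample bounds are available when rewards and transitions are themselves linear \cite{Xie}, and more generally when the function class is closed under suitable Bellman operators \cite{Huang,Jin}. Under (\ref{linear}) alone, the results known to us concern MDPs. Weisz, Amortila and Szepesv\'ari \cite{WAS} proved a lower bound of order $\min\{e^{\Omega(d)},2^H\}$, together with an upper bound $\widetilde O(H^5d^{H+1}\eps^{-2})$ for a simulator. A related lower bound for online learning is in \cite{WWK}. With a fixed number of actions, however, the algorithm TensorPlan needs only polynomially many samples in $d$, $H$ and $1/\eps$. This holds if $V^*$ is linear \cite{TensorPlan}, or if $Q^*$ is linear and the transitions are deterministic \cite{WSG}. Two questions thus arise for games. What is the sample complexity under realizability alone? Does a fixed number of actions still make it polynomial?

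The difficulty is visible in the usual analysis of value iteration. Suppose that every feature vector at a stage is a linear combination of a few anchor features, with coefficients of $\ell^1$ norm at most $\Lambda$. If the anchors are sampled to accuracy $\xi$, the uniform errors $e_h$ of the resulting estimates satisfy
\begin{equation}\label{recursion}
e_h\le\Lambda(e_{h+1}+\xi).
\end{equation}
Errors may therefore grow like $\Lambda^H$, and one has to pay either for this growth or for enough anchors to bring $\Lambda$ close to one \cite{Gordon,Shariff,Zanette}. We shall see that in games no algorithm can avoid a cost of this kind. Put
$$
\Gamma:=\binom{d+H}{d},
$$
and let $c,C$ denote positive absolute constants that may change from line to line. Our answer to the first question is that for $d\ge3$, $H\ge2$ and $0<\eps\le1/24$,
\begin{equation}\label{main}
c\,\Gamma^{1/200}\eps^{-2}\le\Nsim(d,H,\eps)\le\Nsp(d,H,\eps)\le C\,\Gamma^{13}\eps^{-2}\log^2\frac2\eps.
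\end{equation}
For fixed $d$, the lower bound in \cite{WAS} stays bounded as $H$ grows, while the upper bound there is exponential in $H$. For games, (\ref{main}) replaces both by $H^{\Theta(d)}$.

Section 2 proves the upper bound in (\ref{main}), and Section 3 the lower bound. Section 4 answers the second question in the negative. Turn-based games with two actions and deterministic transitions require $\exp(c\min\{d^{1/4},H^{1/2}\})$ samples, whether it is $Q^*$ or $V^*$ that is linear.

\section{Self-Play by Tensor Powers}

Anchors cannot be selected or revisited in self-play. In this section we replace them by signed averages of the observed features, which we use to cut down a convex confidence set at each stage.

The geometry rests on passing to tensor powers, as Barvinok \cite{Barvinok} does to approximate convex bodies by polytopes. Set
$$
D:=\binom{d+H-1}{H},\qquad \Lambda:=(2D)^{1/H}.
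$$
The vectors $\hat u:=u^{\otimes H}$, $u\in\R^d$, span the $D$-dimensional space of symmetric tensors, and $\ip{\hat u}{\hat v}=\ip uv^H$. By a {\it body} we mean a compact convex set with nonempty interior that is symmetric about the origin. For a body $W\subseteq\R^d$, the convex hull $\widehat W$ of $\{\pm\hat u:u\in W\}$ is a body in the space of symmetric tensors. We write $|v|_W:=\max_{u\in W}\ip uv$.

\begin{lem}\label{norming}
Every body $W\subseteq\R^d$ contains points $u_1,\ldots,u_D$ such that $|v|_W\le\Lambda\max_j|\ip{u_j}v|$ for all $v\in\R^d$.
\end{lem}
\begin{proof}
Choose $u_1,\ldots,u_D\in W$ to maximize $|\det(\hat u_1,\ldots,\hat u_D)|$. The maximum is positive. By Cramer's rule, each $u\in W$ satisfies $\hat u=\sum_j\alpha_j\hat u_j$ with $|\alpha_j|\le1$, so the coefficients have $\ell^1$ norm at most $D$. Pairing with $\hat v$ gives $|\ip uv|^H\le D\max_j|\ip{u_j}v|^H$.
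\end{proof}

\begin{lem}\label{volume}
If $W'\subseteq W$ are bodies and $|v|_{W'}\le|v|_W/\Lambda$ for some $v\ne0$, then $\vol\widehat{W'}\le\frac12\vol\widehat W$.
\end{lem}
\begin{proof}
Assume $\|v\|=1$. The maximum of $\ip{\hat v}{\cdot}$ on $\widehat W$ is $t:=|v|_W^H$. Let $A$ be the $(D-1)$-dimensional volume of the central section of $\widehat W$ orthogonal to $\hat v$. As $\widehat W$ contains two opposite cones of height $t$ over this section, $\vol\widehat W\ge2tA/D$. By the Brunn--Minkowski inequality and symmetry, no parallel section has volume above $A$. Since $\widehat{W'}$ lies in the part of $\widehat W$ where $|\ip{\hat v}{\cdot}|\le t/(2D)$, its volume is at most $tA/D$.
\end{proof}

We now describe the algorithm. Like the tabular self-play methods of \cite{BaiJin}, it keeps an upper and a lower estimate of $Q^*$. For $0<\eps\le1$, let
$$
\xi:=\frac{\eps}{40HD^3},\qquad R:=\Bigl\lfloor H^2D\log_2\frac2\xi\Bigr\rfloor+1,\qquad n:=\Bigl\lceil\frac{32}{\xi^2}\log\frac{16RHD}{\eps}\Bigr\rceil.
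$$
Each confidence set $\Theta_h$ starts as the ball of radius $2$ about the origin. A round consists of the following steps.

\begin{enumerate}
\item Put $W_h:=\Theta_h-\Theta_h$. For a move $z$ at stage $h$, let $Q^+(z)$ and $Q^-(z)$ be the maximum and minimum of $\ip{\phi(z)}{\theta}$ over $\Theta_h$. Set $V^\pm(s):=\val Q^\pm(s,\cdot,\cdot)$, with $V^\pm=0$ on $S_{H+1}$, and $G:=V^+-V^-$. If $G(s_1)\le\eps/2$, return an action drawn from a maximin strategy of $Q^-(s_1,\cdot,\cdot)$.

\item Take points $u_{h,1},\ldots,u_{h,D}\in W_h$ from Lemma \ref{norming}. For a move $z$ at stage $h$, let $j(z)$ be the first index maximizing $|\ip{u_{h,j}}{\phi(z)}|$. Let $\sigma_j(z)\in\{-1,1\}$ be the sign of this inner product if $j=j(z)$, with zero counted as positive, and let $\sigma_j(z):=0$ otherwise.

\item Play $n$ episodes. At each state, Max uses a maximin strategy of $Q^+$ and Min a minimax strategy of $Q^-$. Denote by $\E_h$ the empirical average over the $n$ triples $(z,r,s')$ observed at stage $h$.

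\item For all $h$ and $j$, compute
$$
v_{h,j}:=\E_h[\sigma_j(z)\phi(z)],\qquad \ell_{h,j}:=\E_h[|\sigma_j(z)|G(s')]+4\xi,
$$
$$
y_{h,j}:=\E_h\bigl[\sigma_j(z)\bigl(r+\tfrac12V^+(s')+\tfrac12V^-(s')\bigr)\bigr].
$$
Intersect $\Theta_h$ with the slabs $\{\theta:|\ip{v_{h,j}}\theta-y_{h,j}|\le\ell_{h,j}/2\}$, $j\le D$.
\end{enumerate}
The algorithm aborts and returns an arbitrary action if some $\Theta_h$ loses its interior or if $R$ rounds have been completed.

Call a run {\it good} if in every completed round, for all $h$ and $j$,
\begin{equation}\label{good}
\bigl|\E_h[\sigma_j(z)(r+V^*(s')-Q^*(z))]\bigr|\le\xi\quad\mbox{and}\quad \E_h\bigl[G(s)-|\phi(z)|_{W_h}\bigr]\le\xi,
\end{equation}
where $s$ is the state of the move $z$.

\begin{lem}\label{valid}
A run is good with probability at least $1-\eps/4$. Throughout a good run, $\Theta_h$ contains the ball of radius $\xi$ about $\theta_h$.
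\end{lem}
\begin{proof}
Given the earlier rounds, each expression in (\ref{good}) involves an average of $n$ independent variables in $[-4,4]$. Those in the first have mean zero by (\ref{bellman}). For the second, the strategies in Step 3 ensure that $V^+(s)\le\E[Q^+(z)\mid s]$ and $V^-(s)\ge\E[Q^-(z)\mid s]$. Since $Q^+(z)-Q^-(z)=|\phi(z)|_{W_h}$, the mean is nonpositive. By Hoeffding's inequality, the total probability of failure is at most $2RH(D+1)e^{-n\xi^2/32}\le\eps/4$.

The stated inclusion holds initially. If it holds at the start of a round, then $V^-\le V^*\le V^+$, and (\ref{good}) yields
$$
|\ip{v_{h,j}}{\theta_h}-y_{h,j}|\le\xi+\tfrac12\E_h[|\sigma_j(z)|G(s')]=\tfrac12\ell_{h,j}-\xi.
$$
As $\|v_{h,j}\|\le1$, every new slab contains the ball.
\end{proof}

\begin{lem}\label{progress}
In a good run, every completed round at least halves $\vol\widehat W_h$ for some $h$.
\end{lem}
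\begin{proof}
Let $g_h$ be the average of $G$ over the $n$ states visited at stage $h$. Then $g_1>\eps/2$ and $g_{H+1}=0$. By Lemma \ref{norming} and (\ref{good}),
$$
\sum_j|v_{h,j}|_{W_h}\ge\sum_j\ip{u_{h,j}}{v_{h,j}}=\E_h\max_j|\ip{u_{h,j}}{\phi(z)}|\ge\frac{g_h-\xi}\Lambda.
$$
Also, $\sum_j\ell_{h,j}=g_{h+1}+4D\xi$. Suppose that $|v_{h,j}|_{W_h}\le\Lambda\ell_{h,j}$ for all $h$ and $j$. Then $g_h\le\Lambda^2(g_{h+1}+5D\xi)$ for all $h$, and hence
$$
g_1\le5HD\xi\Lambda^{2H}=20HD^3\xi=\eps/2,
$$
a contradiction. Thus $|v_{h,j}|_{W_h}>\Lambda\ell_{h,j}$ for some $h$ and $j$. The updated body $W_h'$ satisfies $|v_{h,j}|_{W_h'}\le\ell_{h,j}$, so Lemma \ref{volume} applies.
\end{proof}

Lemmas \ref{valid} and \ref{progress} lead to the upper bound.

\begin{thm}\label{upper}
For all $d,H\ge1$ and $0<\eps\le1$,
$$
\Nsp(d,H,\eps)\le CH^5D^7\eps^{-2}\log^2\frac{2HD}\eps.
$$
In particular, the last inequality of (\ref{main}) holds.
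\end{thm}
\begin{proof}
In a good run, $W_h$ decreases and stays between the balls of radii $2\xi$ and $4$. Dilating a body $W$ by $t$ multiplies $\vol\widehat W$ by $t^{HD}$. Each $\vol\widehat W_h$ can therefore be halved at most $HD\log_2(2/\xi)$ times. By Lemma \ref{progress}, fewer than $R$ rounds are completed, and the algorithm stops in Step 1. As $Q^-\le Q^*$, its mixed strategy secures at least $V^-(s_1)\ge V^*(s_1)-\eps/2$ in the matrix game $Q^*(s_1,\cdot,\cdot)$. Other runs have probability at most $\eps/4$ and lose at most $2$. The algorithm is thus $\eps$-accurate, and it uses at most $RnH$ samples. The last assertion follows from $H,D\le\Gamma$.
\end{proof}

\section{Hard Games by Two-Point Interpolation}

We turn to lower bounds. The general plan is that of \cite{WAS}: the information about a hidden parameter shrinks geometrically from stage to stage, except at moves that are hard to find. The following lemma reduces the plan to a variance estimate.

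Fix the states and actions of a game in which every move $z$ has a deterministic successor $s'(z)$, and in which Min has no choice at $s_1$. Let $x$ be a random parameter with finitely many values, and let $Q_x$ be any functions from moves to $[-1,1]$. Put $V_x(s):=\val Q_x(s,\cdot,\cdot)$, with $V_x=0$ on $S_{H+1}$, and define the {\it residual}
$$
e_x(z):=Q_x(z)-V_x(s'(z))\in[-2,2].
$$
For $0<\tau\le1/4$, denote by ${\cal G}_{x,\tau}$ the game whose rewards take the values $\pm1$ with mean $\tau e_x(z)$. Backward induction in (\ref{bellman}) shows that $Q^*=\tau Q_x$ and $V^*=\tau V_x$ in this game. The features given to the algorithm will never depend on $x$.

\begin{lem}\label{testing}
Suppose that $\E_x[V_x(s_1)-Q_x(s_1,a)]\ge\kappa>0$ for every first action $a$, and that $\Var_xe_x(z)\le\delta$ for every move $z$. Let $0<\eps\le\kappa/8$ and $\tau:=2\eps/\kappa$. Then an algorithm with a simulator that is $\eps$-accurate on all the games ${\cal G}_{x,\tau}$ needs at least $\kappa^4/(43\,\delta\eps^2)$ samples.
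\end{lem}
\begin{proof}
Let the algorithm use at most $N$ samples. Denote by $P_x$ the law of its observations and output in ${\cal G}_{x,\tau}$, and by $P_0$ the law when the mean rewards are $\tau\E_xe_x(z)$. The relative entropy between two laws on $\{-1,1\}$ with means $\mu_0,\mu\in[-\frac12,\frac12]$ is at most
\begin{equation}\label{kl}
\frac{(\mu_0-\mu)^2}{1-\mu^2}\le\frac43(\mu_0-\mu)^2.
\end{equation}
Since $P_0$ does not depend on $x$, the chain rule gives $\E_x{\rm KL}(P_0,P_x)\le\frac43N\tau^2\delta$. By Pinsker's and Jensen's inequalities, the total variation distance satisfies $\E_x{\rm TV}(P_0,P_x)\le(\frac23N\tau^2\delta)^{1/2}$.

For the returned action $a$, the gap $V_x(s_1)-Q_x(s_1,a)$ lies in $[0,2]$. Its mean under $P_x$ is at most $\eps/\tau=\kappa/2$. Its mean under $P_0$, averaged over $x$, is at least $\kappa$. Hence $\E_x{\rm TV}(P_0,P_x)\ge\kappa/4$, which gives $N\ge3\kappa^4/(128\,\delta\eps^2)$.
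\end{proof}

The hidden parameter will be drawn from a set whose chords have well-spread directions. Every linear function has a reduced Lipschitz constant on this set once a few points are deleted.

\begin{lem}\label{chords}
Let $d\ge3$ and $0<\rho<1$, and put
$$
\omega:=(1-\rho^4)^{(d-2)/2},\qquad k:=\Bigl\lceil d\log_2\frac3{\rho(1-\rho)}\Bigr\rceil+2.
$$
There exists a finite set $X$ of unit vectors in $\R^{d-1}$, whose mean has norm at most $1/2$, with the following property. For each $u\in\R^{d-1}$ there is $E_u\subseteq X$ such that $|E_u|\le4k\sqrt\omega\,|X|$ and
\begin{equation}\label{slope}
|\ip u{y-y'}|\le\rho\|u\|\|y-y'\|\ \mbox{ for all }y,y'\in X\setminus E_u.
\end{equation}
\end{lem}
\begin{proof}
If $4k\sqrt\omega\ge1$, take two antipodal points and $E_u=X$. Otherwise, let $X$ consist of $n:=\lfloor\omega^{-1/2}\rfloor\ge8$ independent uniform points on the unit sphere. For a unit vector $v$, call a pair $\{y,y'\}$ {\it $v$-bad} if $|\ip v{y-y'}|>\rho^2\|y-y'\|$.

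The direction $e$ of $y-y'$ is uniform, so $1-\ip ve^2$ has density proportional to $t^{(d-4)/2}(1-t)^{-1/2}$ on $(0,1)$. Rescaling the variable of integration shows that it is below $\beta$ with probability at most $\beta^{(d-2)/2}$. Thus a pair is $v$-bad with probability at most $\omega$, and these events are independent for disjoint pairs.

Fix a $(\rho-\rho^2)$-net of the sphere with at most $(3/(\rho-\rho^2))^d\le2^{k-2}$ points. The probability that some $v$ in the net has $k$ disjoint $v$-bad pairs is at most $2^{k-2}(n^2\omega/2)^k\le1/4$. The mean of $X$ has expected squared norm $1/n$, so its norm exceeds $1/2$ with probability at most $1/2$. Choose distinct points for which neither event occurs.

Set $E_0:=\emptyset$. For $u\ne0$, take a net point $v$ nearest to $u/\|u\|$, and let $E_u$ be the union of a maximal family of disjoint $v$-bad pairs. Then $|E_u|\le2k\le4k\sqrt\omega\,n$. No pair outside $E_u$ is $v$-bad, and (\ref{slope}) follows from the triangle inequality.
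\end{proof}

In the game below, each player names a candidate for the hidden parameter. The current value function is then replaced by its flattest affine interpolant at the two candidates. Either player can preserve the value by naming the true parameter.

\begin{prop}\label{rho}
For $d\ge3$, $H\ge2$, $0<\eps\le1/24$ and $0<\rho<1$, we have $\Nsim(d,H,\eps)\ge c\,\eps^{-2}/\delta(\rho)$, where
$$
\delta(\rho):=d\,(1-\rho^4)^{(d-2)/4}\log\frac3{\rho(1-\rho)}+\rho^{2(H-1)}.
$$
\end{prop}
\begin{proof}
Take $X$ and $E_u$ from Lemma \ref{chords}. Each move will have a feature vector $(\alpha,u')\in\R\times\R^{d-1}$, and a move at stage $h$ with this feature vector leads to the state $(h+1,u')$. At $s_1$, Max chooses $y\in X$, and the feature vector is $(0,y)$. At a state $(h,u)$ with $2\le h\le H$, Max chooses $y\in X$ and Min chooses $y'\in X$. There are three cases.
\begin{itemize}
\item[--] If $\{y,y'\}\setminus E_u$ has two points, put $\alpha:=\frac12\ip u{y+y'}$ and $u':=\ip ue e$, where $e:=(y-y')/\|y-y'\|$.
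\item[--] If it has one point $y''$, put $\alpha:=\ip u{y''}$ and $u':=0$.
\item[--] If it is empty, put $\alpha:=0$ and $u':=0$.
\end{itemize}
In the first case, $(y+y')/2$ is orthogonal to $e$ and has norm at most one. Using this and (\ref{slope}), we have in all cases $\alpha^2+\|u'\|^2\le\|u\|^2$, $\|u'\|\le\rho\|u\|$ and
\begin{equation}\label{interpolation}
\alpha+\ip{u'}x=\ip ux\ \mbox{ for all }x\in\{y,y'\}\setminus E_u.
\end{equation}
In particular, all feature vectors have norm at most one.

Let $x$ be uniform on $X$, and set $Q_x(z):=(\alpha+\ip{u'}x)/\sqrt2$. The games ${\cal G}_{x,\tau}$ satisfy (\ref{linear}) with $\theta_h=\tau(1,x)/\sqrt2$. If $x\notin E_u$, then by (\ref{interpolation}) all entries in row $x$ and column $x$ of the matrix of $Q_x$ at $(h,u)$ equal $\ip ux/\sqrt2$. This number is therefore $V_x(h,u)$.

Consequently, a move before stage $H$ has residual $\alpha/\sqrt2$ unless $x\in E_{u'}$, and the variance of its residual is at most $Ck\sqrt\omega$. A move at stage $H$ has $\|u'\|\le\rho^{H-1}$, so the variance is at most $\rho^{2(H-1)}$. Finally, the first action $y$ has mean gap $(1-\ip y{\E x})/\sqrt2\ge1/3$. Apply Lemma \ref{testing} with $\kappa=1/3$.
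\end{proof}

Choosing $\rho$ suitably completes the proof of (\ref{main}).

\begin{thm}\label{lower}
For $d\ge3$, $H\ge2$ and $0<\eps\le1/24$,
$$
\Nsim(d,H,\eps)\ge c\,\Gamma^{1/200}\eps^{-2}.
$$
Moreover, for each $d\ge3$ there is $c_d>0$ such that for all sufficiently large $H$,
\begin{equation}\label{fixedd}
\Nsim(d,H,\eps)\ge c_d\,H^{(d-2)/4}(\log H)^{-(d+2)/4}\eps^{-2}.
\end{equation}
Both bounds hold for games with known deterministic transitions and the same parameter at all stages.
\end{thm}
\begin{proof}
Let $M:=\binom{d+H-3}{d-2}$. Choose $t\in(0,1)$ with $(1-t)^{d-2}=t^{H-1}$, and denote the common value by $1/T$. The binomial theorem gives $MT^{-2}\le1$. For $\rho_1:=t^{1/4}$ we have $\rho_1(1-\rho_1)\ge t(1-t)/4\ge1/(4T^2)$. Hence
$$
\delta(\rho_1)\le dT^{-1/4}\log(12T^2)+T^{-1/2}\le CdT^{-1/5}\le CdM^{-1/10}.
$$
For $\rho_2:=d^{-1/8}$ we have $\delta(\rho_2)\le Cd^{-1/4}$. The smaller of these two values is at most $\delta(\rho_1)^{1/5}\delta(\rho_2)^{4/5}\le CM^{-1/50}$. Since $M\ge d+H-3$, we also have $\Gamma\le(d+H)^3M\le CM^4$. The first bound now follows from Proposition \ref{rho}. For (\ref{fixedd}), take $\rho^4=1-(d\log H)/H$, so that $\rho^{2(H-1)}\le H^{-d/4}$.
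\end{proof}

By (\ref{fixedd}), no bound of the form $f(d)(H/\eps)^{C}$ is possible, whatever the function $f$. For large $d$, the exponent in (\ref{fixedd}) is within about a factor of two of the truth. Indeed, the approximation theorem of \cite{BI}, together with Carath\'eodory's theorem, supplies $O_d(H^{(d-1)/2})$ anchors per stage for which (\ref{recursion}) holds with $\Lambda=1+1/H$. Taking $\xi$ of order $\eps/H$ then gives $\Nsim=\widetilde O_d(H^{(d+5)/2}\eps^{-2})$.

It also matters that the algorithm of Section 2 controls both players. Suppose that a learner controls only Max and observes the actions of Min. Its {\it regret} over $K$ episodes is $KV^*(s_1)$ minus its expected total reward. With linear rewards and transitions, regret $\widetilde O(\sqrt K)$ is attainable \cite{Xie}. This fails under realizability alone.

\begin{prop}\label{regret}
Let $d\ge3$ and $H=2$. For every learner and every $K$, there are a turn-based game satisfying (\ref{linear}) and a fixed opponent against which the regret is at least $c_dK^{d/(d+2)}$.
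\end{prop}
\begin{proof}
For $0<\eta\le1/2$, let $X$ be a maximal set of unit vectors in $\R^{d-1}$ with pairwise inner products at most $1-\eta$. A covering argument gives $n:=|X|\ge\max\{2,c_d\eta^{-(d-2)/2}\}$. Max chooses $y\in X$, with feature vector $(0,y)$. Min then chooses between two moves with feature vectors $(0,y)$ and $(1-\eta,0)$. For a hidden $x\in X$, let $\theta_1=\theta_2=(1,x)/2$, and use rewards $\pm1$ with the means forced by (\ref{bellman}) and (\ref{linear}). Then $V^*(s_1)=1/2$. The first reward has mean $\eta/2$ if $y=x$ and mean zero otherwise.

Let Min always take its second move. The regret is $\eta/2$ times the expected number of episodes with $y\ne x$, and the second reward carries no information. We conclude by the usual bandit argument \cite{Auer}. Compare with the process in which every first reward has mean zero. By (\ref{kl}), the relative entropy averaged over $x$ is at most $K\eta^2/(3n)$. The average fraction of episodes with $y=x$ is thus at most $1/n+(K\eta^2/(6n))^{1/2}$. This is at most $3/4$ when $\eta$ is a sufficiently small multiple, depending on $d$, of $K^{-2/(d+2)}$. For some $x$ the regret is then at least $\eta K/8$.
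\end{proof}

\section{Turn-Based Games with Two Actions}

The games of Proposition \ref{rho} have many actions and simultaneous moves. We now remove both. From the few-actions lower bound of \cite{WSG} we borrow the use of a hidden vertex of the cube, of play in rounds, and of values that are polynomials of degree four. That construction needs a growing number of actions. Ours needs only two, because each round can be assigned to either player according to the sign of a coefficient.

Call a polynomial $f(p)=Ap^2+Bp$ {\it admissible} if $|A|\le1$ and $|B|\le1/8$. Its {\it sign} $\sigma$ is $1$ if $A\ge0$ and $-1$ otherwise. Put
$$
\Phi_f(p,q):=\Bigl(f(p)-\frac{3\sigma}4\Bigr)q^2-\frac{7\sigma}{64}q+\frac{55\sigma}{64}.
$$

\begin{lem}\label{polynomial}
There is an absolute constant $\gamma\in(0,1)$ such that the following hold for every admissible $f$.
\begin{enumerate}
\item[(i)] $\Phi_f(p,1)=f(p)$.
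\item[(ii)] For each $p\in[-1,1]$, we have $\Phi_f(p,\cdot)=\frac{55\sigma}{64}+\frac78\tilde f$ with $\tilde f$ admissible.
\item[(iii)] $\sigma\partial_q\Phi_f+|\partial_p\Phi_f|<0$ at all points within $2\gamma$, in the maximum norm, of the triangle ${\cal T}:=\{(p,q):q\ge0,\ |p|+q\le1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is immediate. Part (ii) holds because $\sigma f(p)-3/4\in[-7/8,3/8]$. For (iii), we may replace $f$ by $-f$ if necessary and assume $\sigma=1$. On ${\cal T}$,
\begin{align*}
\partial_q\Phi_f+|\partial_p\Phi_f|&\le2q\Bigl(p^2+\frac{|p|}8-\frac34\Bigr)+q^2\Bigl(2|p|+\frac18\Bigr)-\frac7{64}\\
&=2q\Bigl(|p|(|p|+q)+\frac{|p|+q/2}8-\frac34\Bigr)-\frac7{64}\\
&\le2q\Bigl(\frac38-q\Bigr)-\frac7{64}\le-\frac5{128}.
\end{align*}
The left side is uniformly continuous in $(A,B,p,q)$ on compact sets, which provides $\gamma$.
\end{proof}

With this lemma we obtain the separation between one player and two.

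\begin{thm}\label{twoactions}
There are absolute constants $c,\eps_0>0$ such that for $d\ge17$, $H\ge2$ and $0<\eps\le\eps_0$, the following holds. An algorithm with a simulator that is $\eps$-accurate on all turn-based games with at most two actions per state, known deterministic transitions and property (\ref{linear}) needs at least
$$
c\,\eps^{-2}\exp\bigl(c\min\{d^{1/4},H^{1/2}\}\bigr)
$$
samples. The same is true if (\ref{linear}) is replaced by $V^*(s)=\ip{\psi(s)}\theta$, where the known features $\psi(s)$ and the unknown $\theta$ lie in the unit ball of $\R^d$.
\end{thm}
\begin{proof}
Let $m\ge1$ be the largest integer with $(m+1)^4+1\le d$ and $m^2+1\le H$. By padding with zero coordinates and with final stages that have no reward, we may assume $H=m^2+1$. It suffices to prove the bound $ce^{cm}\eps^{-2}$.

The states form a full binary tree of depth $H$ with actions $\pm1$, and $sa$ denotes the child of $s$ under $a$. Max makes the first move. The other moves form rounds $i=0,\ldots,m-1$ of $m$ moves each. Each round starts with a number $\alpha$, an admissible $f$ and a string $y\in\{-1,1\}^m$, all determined by the earlier moves. For round $0$ these are $\alpha=0$, $f(p)=a_1p/8$ and $y=(1,\ldots,1)$, where $a_1$ is the first action. All moves in the round belong to Min if the sign $\sigma$ of $f$ is $1$, and to Max otherwise. They spell out a new string $y'$.

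Let $s$ be the node reached after $t$ moves of round $i$. For $x\in\{-1,1\}^m$, put
$$
x^s:=(y'_1,\ldots,y'_t,x_{t+1},\ldots,x_m),\qquad p_s:=\frac{\ip y{x^s}}m,\qquad q_s:=\frac{\ip{x^s}x}m,
$$
and
$$
F_s(x):=\alpha+(7/8)^i\Phi_f(p_s,q_s).
$$
At $t=0$, Lemma \ref{polynomial}(i) gives $F_s(x)=\alpha+(7/8)^if(\ip yx/m)$. At $t=m$, the number $p_s$ does not depend on $x$, and Lemma \ref{polynomial}(ii) gives
\begin{equation}\label{endofround}
F_s(x)=\tilde\alpha+(7/8)^{i+1}\tilde f(\ip{y'}x/m),\qquad \tilde\alpha:=\alpha+\frac{55\sigma}{64}(7/8)^i.
\end{equation}
We start the next round with $\tilde\alpha$, $\tilde f$ and $y'$. The two definitions of $F_s$ at the common node then agree. Note that $|\alpha|\le7$ throughout.

We next verify realizability. Each of $1$, $p_s$ and $q_s$ is a linear form of norm at most one in $\tilde x:=(1,x/\sqrt m)$. The function $F_s$ is a combination of products of four such forms, with coefficients of total absolute value at most $10$. As $\|\tilde x^{\otimes4}\|=4$, there is a tensor $\psi_s$, independent of $x$, such that
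\begin{equation}\label{tensor}
F_s(x)/40=\ip{\psi_s}{\tilde x^{\otimes4}/4},\qquad\|\psi_s\|\le1.
\end{equation}
Set $Q_x(s,a):=F_{sa}(x)/40$. The games ${\cal G}_{x,\tau}$ then satisfy (\ref{linear}) in dimension $(m+1)^4$.

To draw $x$, first choose a uniform sign $\iota$, and then choose the coordinates independently with mean $\iota\gamma/2$. If $\bar x$ is their average, then $Q_x(s_1,a)=a\bar x/320$. Either first action has mean gap $\E|\bar x|/320\ge\kappa:=\gamma/640$. We take $\eps_0:=\kappa/8$.

It remains to bound the variances of the residuals by $Ce^{-cm}$. This is trivial for $m<2/\gamma$, so assume $m\ge2/\gamma$. For a node $s$ as above with $t<m$, call $x$ {\it typical} if
$$
\Bigl|\sum_{k>t}y_kx_k\Bigr|\le\gamma m\quad\mbox{and}\quad\Bigl|\sum_{k\le t}y'_kx_k\Bigr|\le\gamma m.
$$
By Hoeffding's inequality, applied conditionally on $\iota$, this fails with probability at most $4e^{-\gamma^2m/8}$. For typical $x$, the point $(p_s,q_s)$ is within $\gamma$ of
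$$
\Bigl(\frac1m\sum_{k\le t}y_ky'_k,\ 1-\frac tm\Bigr)\in{\cal T}.
$$
The action $a=x_{t+1}$ leaves $x^s$ unchanged, so that $F_{sa}(x)=F_s(x)$ for every $x$. The other action changes $(p_s,q_s)$ by $(\pm2/m,-2/m)$. For typical $x$, the segment traversed stays within $2\gamma$ of ${\cal T}$, and Lemma \ref{polynomial}(iii) gives $\sigma F_{sa}(x)>\sigma F_s(x)$. By our choice of the player to move, this second action is the worse one. Hence
$$
V_x(s)=F_s(x)/40\ \mbox{ whenever $x$ is typical for $s$}.
$$
A move into a node other than a leaf therefore has residual zero with probability at least $1-4e^{-\gamma^2m/8}$. By (\ref{endofround}), a move into a leaf has a residual within $(7/8)^m$ of a constant. Lemma \ref{testing} now proves the first assertion.

For the second assertion, keep $Q_x$ at the root. At the other nodes, replace it by $\min\{F_{sa}(x),F_s(x)\}/40$ if Max moves, and by $\max\{F_{sa}(x),F_s(x)\}/40$ if Min moves. One child always has $F_{sa}(x)=F_s(x)$. Thus $V_x(s)=F_s(x)/40$ for all $x$ at every node other than the root and the leaves. By (\ref{tensor}), with one more coordinate to store $V_x(s_1)$, the function $V^*=\tau V_x$ is linear with the required norms. The replacement changes nothing when $x$ is typical for $s$. For such $x$, and for all $x$ at the root, the residual of $(s,a)$ is zero unless $sa$ is a leaf, in which case it is again within $(7/8)^m$ of a constant. Lemma \ref{testing} applies as before.
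\end{proof}

If Max makes all the moves, both problems in Theorem \ref{twoactions} can be solved with polynomially many samples in $d$, $H$ and $1/\eps$ \cite{TensorPlan,WSG}. Those papers take rewards in $[0,1]$ and one parameter for all stages, conventions that change the dimension and the norm bounds only polynomially. The second player is therefore responsible for an exponential increase in cost.

We have not determined the exact power of $\Gamma$ in (\ref{main}). Nor do we know whether the growth $H^{\Omega(d)}$ in (\ref{fixedd}), which was obtained with simultaneous moves, already occurs in turn-based games.

\end{document}
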